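# What Does Stochastic Quasi-Newton Langevin Monte Carlo Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian Approximated MCMC (HAMCMC) preconditions stochastic gradient Langevin dynamics with an L-BFGS matrix that is computed without the current sample. This construction was designed to avoid the correction term of Riemannian samplers while remaining consistent. We identify the almost sure limit of HAMCMC and show that it is in general not the posterior. The current sample influences its own preconditioner through the directions of the stored displacements, and this influence survives as the step size vanishes. The method is consistent for linear Gaussian models. For every memory size $M\ge2$ and dimension $D\ge2$, however, it is inconsistent on smooth, strongly log-concave targets, even with exact gradients. When $D=M$, its total variation error can approach $1-1/M$ on targets whose condition number is arbitrarily close to one. When $D=M=2$, the error can persist as the number of observations grows. A change in the curvature pairs restores consistency at the same cost.

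## 1. Introduction

Stochastic gradient Langevin dynamics (SGLD) samples a posterior using small subsets of the data (Welling & Teh, 2011). It mixes slowly on badly scaled targets, so it is often preconditioned. If the preconditioner depends on the current state, the drift must in general contain its divergence (Xifara et al., 2014; Ma et al., 2015). This correction term is expensive, and practical methods often omit it (Li et al., 2016).

Şimşekli et al. (2016) proposed HAMCMC to remove this difficulty. Following Zhang & Sutton (2011), they generate $\theta_t$ from $\theta_{t-M}$ and build the L-BFGS matrix from the other recent samples. Its partial derivatives with respect to $\theta_{t-M}$ are then zero. Their Theorem 1 concludes that the bias and the mean squared error vanish asymptotically.

The closest analysis to ours is that of Rensmeyer & Niggemann (2024). They derived biased one-dimensional limits for several adaptive samplers whose preconditioners are moving averages along the chain itself. That mechanism is absent from HAMCMC, which is consistent in one dimension. Wang et al. (2020) report the vanishing of the correction term and criticize HAMCMC on grounds of efficiency. Matthews et al. (2016) remark that they could not verify invariance for the Metropolized method of Zhang & Sutton, but give no counterexample. We know of no earlier work that identifies the limit of HAMCMC.

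In this study, we determine this limit for every $M$ and $D$ (Theorem 1). We then show that:

1. near isotropic Gaussians, it is to first order the posterior multiplied by a power of the Hessian determinant, and the exponent is generically nonzero (Theorem 2);
2. when $D=M$, it can place a fraction $1-1/M$ of its mass arbitrarily many posterior standard deviations from the mode (Theorem 3);
3. its error need not vanish for large data sets, although the posterior becomes Gaussian (Theorem 4).

We also give two consistent variants (Proposition 2).

We note that the consistency theorem of Şimşekli et al. is stated under conditions deferred to a supplement, which we have not consulted. Its conclusion fails for examples with smooth, strongly convex potentials, exact gradients, uniformly bounded and positive definite preconditioners, and the step sizes used in that paper.

## 2. Preliminaries

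The target is $\pi\propto e^{-U}$ on $\mathbb R^D$. The subsamples $\Omega_t$ are i.i.d. in a finite set, and $\mathbb E\nabla\tilde U_\Omega=\nabla U$. Exact gradients are a special case. For a fixed $\lambda\ge0$, we put $A_\Omega=\nabla^2\tilde U_\Omega+\lambda I$.

### 2.1. Hessian Approximated MCMC

The BFGS update with a pair $(s,y)$ is

$$H\mapsto VHV^\top+\frac{ss^\top}{y^\top s},\qquad V=I-\frac{sy^\top}{y^\top s}.\tag{1}$$

Given $M\ge2$, $\gamma>0$ and independent $z_t\sim\mathcal N(0,I)$, HAMCMC computes

$$\begin{aligned}
\theta_t&=\theta_{t-M}-\epsilon_tH_t\nabla\tilde U_{\Omega_t}(\theta_{t-M})+\sqrt{2\epsilon_t}\,H_t^{1/2}z_t,\\
s_t&=\theta_t-\theta_{t-M},\qquad y_t=\nabla\tilde U_{\Omega_t}(\theta_t)-\nabla\tilde U_{\Omega_t}(\theta_{t-M})+\lambda s_t .
\end{aligned}\tag{2}$$

Here $H_t$ is obtained from $\gamma I$ by applying Eq. 1 with the pairs of indices $t-M+1,\dots,t-1$, in this order. The choice of square root does not affect the law of the samples. The initial samples are deterministic, with nonzero displacements. The estimator of $\pi(f)$ is

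$$\hat f_T=\sum_{t\le T}\epsilon_tf(\theta_t)\Big/\sum_{t\le T}\epsilon_t .$$

We view Eq. 2 as $M$ interleaved chains, and call $M$ consecutive iterations a *sweep*.

### 2.2. Conditions

**A1.** Each $A_\Omega$ is Lipschitz, $\ell I\preceq A_\Omega\preceq LI$ with $\ell>0$, and $\theta^\top\nabla U(\theta)\ge b|\theta|^2-b'$ with $b>0$.

**A2.** The step sizes are nonincreasing, with $\epsilon_t\to0$, $\sum_t\epsilon_t=\infty$ and $\epsilon_{t+1}/\epsilon_t\to1$.

A2 is assumed throughout, and it covers the schedule $(a_\epsilon/t)^{0.51}$ of Şimşekli et al. Under A1, an update increases $H^{-1}$ by at most $yy^\top/y^\top s\preceq LI$, and $\|V\|\le L/\ell+1$. Hence

$$(\gamma^{-1}+ML)^{-1}I\preceq H_t\preceq C(1+\gamma)I.\tag{3}$$

Constants $c,C>0$ may change from line to line.

## 3. The Limit of HAMCMC

### 3.1. A Naïve Argument

Since $H_t$ uses only the other $M-1$ chains, one might expect it to become a function of their positions as $\epsilon_t\to0$. Each chain would then leave $\pi$ invariant given the others.

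However, Eq. 1 is unchanged when $s$ and $y$ are multiplied by the same scalar. The displacements shrink to zero, but $H_t$ still depends on their directions. The direction of $s_{t-1}$ was drawn using $H_{t-1}$, and $H_{t-1}$ contains the pair $(s_{t-M},y_{t-M})$. This pair records the curvature at $\theta_{t-M}$, the very sample that is about to be updated.

### 3.2. The Direction Chain

Fix positions $x=(x_1,\dots,x_M)$ and extend them periodically in $t$. The *direction chain* draws $\zeta_t\sim\mathcal N(0,H_t)$ and stores the pair $(\zeta_t,A_{\Omega_t}(x_t)\zeta_t)$. As before, $H_t$ is built from the last $M-1$ pairs. With respect to the uniform law on the sphere, $u=\zeta_t/|\zeta_t|$ has the angular central Gaussian density (Tyler, 1987)

$$(\det H_t)^{-1/2}\,(u^\top H_t^{-1}u)^{-D/2}.\tag{4}$$

**Proposition 1.** Under A1, the direction chain has a unique periodically stationary regime. In this regime, $\bar H_i(x)=\mathbb E H_i$ is a real analytic function of $\gamma$ and of the matrices $A_\Omega(x_j)$. In particular, it is Lipschitz in $x$.

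*Proof.* The directions and subsamples of successive sweeps form a Markov chain on a compact set. By Eqs. 3 and 4, its kernel $P$ has a density that is bounded below, so Doeblin's theorem applies. The invariant density solves $(I-P^*+\mathbf 1\langle\mathbf 1,\cdot\rangle)\nu=\mathbf 1$, and this operator is invertible on continuous functions by geometric ergodicity. The operator is analytic in the parameters, and so is its inverse. ∎

Eq. 1 also gives a scaling rule: for $\alpha>0$,

$$\bar H_i(\gamma;\alpha A)=\alpha^{-1}\bar H_i(\alpha\gamma;A),\tag{5}$$

where $A$ stands for the collection of matrices.

### 3.3. Convergence Analysis

**Theorem 1.** Assume A1. The diffusion

$$dX_i=-\bar H_i(X)\nabla U(X_i)\,dt+\sqrt{2\bar H_i(X)}\,dW_i,\qquad i=1,\dots,M,\tag{6}$$

has a unique invariant law $\mu$. This law has all moments, and its $M$ marginals equal a common law $\tilde\pi$. For every continuous $f$ of polynomial growth, $\hat f_T\to\tilde\pi(f)$ almost surely and in $L^2$.

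The proof is given in Supplement A. It combines the occupation measure method of Kurtz (1992) with the stability argument of Lamberton & Pagès (2002).

Write $\mathcal Df=\nabla^2f-\nabla f\,\nabla U^\top$ and $K:K'=\operatorname{tr}(K^\top K')$. The generator of Eq. 6 is $\mathcal LF=\sum_i\bar H_i:\mathcal D_iF$. For a symmetric matrix field $K$, integration by parts gives

$$\pi(K:\mathcal Df)=-\pi(\operatorname{div}K\cdot\nabla f).\tag{7}$$

The missing correction term is therefore $\operatorname{div}_{x_i}\bar H_i$, the divergence of the *averaged* preconditioner.

**Corollary 1.** If no $\bar H_i$ depends on $x_i$, then $\mu=\pi^{\otimes M}$. This holds when $D=1$, and when every $\tilde U_\Omega$ is quadratic.

*Proof.* Apply Eq. 7 in each variable. When $D=1$, we have $H_t=s_{t-1}/y_{t-1}$, so $\bar H_i$ depends only on $x_{i-1}$. In the quadratic case, $\bar H_i$ is constant. ∎

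### 3.4. Consistent Variants

Keep the update of $\theta_t$ in Eq. 2, but measure the curvature along a separate probe:

$$s_t=\sqrt{2\epsilon_t}\,\hat H_t^{1/2}z_t',\qquad y_t=\nabla\tilde U_{\Omega_t}(\theta_{t-M}+s_t)-\nabla\tilde U_{\Omega_t}(\theta_{t-M})+\lambda s_t,\tag{8}$$

where $z_t'$ is a fresh standard Gaussian vector. We consider two choices.

- **(a)** $\hat H_t=I$. This uses two stochastic gradients per iteration, as HAMCMC does.
- **(b)** $\hat H_t$ is the L-BFGS matrix of the pairs $(s_j,\hat y_j)$, where $\hat y_j$ is computed as in Eq. 8 with a fixed anchor in place of $\theta_{j-M}$. This uses four.

Sampled curvature pairs are known in optimization (Gower & Richtárik, 2017; Berahas et al., 2022). Their role here is to cut the feedback described in Section 3.1.

**Proposition 2.** Under A1, both variants satisfy $\hat f_T\to\pi(f)$ almost surely and in $L^2$, for $f$ as in Theorem 1. If every $\tilde U_\Omega$ is quadratic, variant (b) has the same limiting diffusion as HAMCMC.

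*Proof.* The proof of Theorem 1 applies with $\zeta_t\sim\mathcal N(0,\hat H_t)$ in the direction chain. For (b), the averaged Hessians near the anchor are added to the memory. The law of the directions and subsamples no longer involves $x$, and $H_i$ uses $A_\Omega(x_j)$ only for $j\ne i$. Corollary 1 then applies. In the quadratic case, $\hat H_t=H_t$ in (b). ∎

## 4. Examples

All examples are analyzed by proof, without simulation. In each one, $T\to\infty$ is taken first.

### 4.1. Perturbed Linear Gaussian Model

The synthetic experiments of Şimşekli et al. use a linear Gaussian model. By Corollary 1, they could not have revealed an asymptotic bias. This property is fragile. Let

$$U_\delta(\theta)=\tfrac a2|\theta|^2+\delta U_1(\theta),$$

where $a>0$ and $U_1\in C^3$ has bounded second and third derivatives. We use exact gradients.

**Theorem 2.** Let $M,D\ge2$. There is a real analytic function $\kappa=\kappa_{M,D}$ on $(0,\infty)$, with $\kappa(1)=0$ and $\kappa'(1)>0$, such that for every polynomial $f$, as $\delta\to0$,

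$$\tilde\pi_\delta(f)-\pi_\delta(f)=-\delta\,\frac{\kappa(\gamma(a+\lambda))}{a+\lambda}\operatorname{Cov}_{\pi_0}(f,\Delta U_1)+o(\delta).\tag{9}$$

Consequently, for any $\gamma$ and $\lambda$, all $a$ outside a discrete set, and every non-quadratic $U_1$, HAMCMC is inconsistent for all sufficiently small $\delta\ne0$.

The proof is given in Supplement B. To first order, Eq. 9 says that

$$\tilde\pi\ \propto\ \pi\cdot\det(\nabla^2U+\lambda I)^{-\kappa}.$$

Thus HAMCMC silently multiplies the posterior by a Jeffreys-type factor, whose exponent depends on the tuning parameters.

### 4.2. Concentrated Posteriors

The bias can be large even when the curvature is almost constant. Consider, with exact gradients,

$$U_\sigma(\theta)=\Phi(\theta^{(1)}/\sigma)+\frac1{2\sigma^2}\sum_{k=2}^D(\theta^{(k)})^2 .$$

**Theorem 3.** Let $D=M\ge2$. There is $\delta_M>0$ with the following property. Suppose $\Phi''$ is Lipschitz, strictly increasing, and takes values in $[1,1+\delta_M]$. Then for all $\gamma>0$, $\lambda\ge0$ and $R>0$,

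$$\liminf_{\sigma\to0}\ \tilde\pi_\sigma\big(\theta^{(1)}<-R\sigma\big)\ge1-\frac1M .$$

In particular, $\liminf_{\sigma\to0}\|\tilde\pi_\sigma-\pi_\sigma\|_{\rm TV}\ge1-1/M$.

One may take $\Phi''(x)=1+\delta/(1+e^{-x})$ with $\delta$ arbitrarily small. The proof is given in Supplement C, and its mechanism is as follows. The chains move along nearly conjugate directions, and the chain with the largest curvature captures the first coordinate axis. Only this leader diffuses in that coordinate, and its collisions push the other chains ever further to the left. Related rank-based dynamics, with constant drifts, are studied by Ichiba & Karatzas (2020).

### 4.3. Bernoulli–Gaussian Model

One might hope that more data would remove the bias, since the posterior approaches a Gaussian. Suppose each of $N$ observations consists of a Bernoulli variable with logit $\theta^{(1)}$ and an independent $\mathcal N(\theta^{(2)},1/v)$ variable. The prior is $\mathcal N(0,I)$. Assume that the success frequency tends to $p\in(0,1)\setminus\{1/2\}$. Choose units so that $v=p(1-p)$, which makes the Fisher information isotropic.

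**Theorem 4.** Let $M=2$. For all fixed $\gamma>0$ and $\lambda\ge0$, and any subsample sizes,

$$\liminf_{N\to\infty}\|\tilde\pi_N-\pi_N\|_{\rm TV}>0 .$$

The proof is given in Supplement D. The relative variation of the Hessian over the posterior is of order $N^{-1/2}$. The direction chain forgets its past at the same rate, so it accumulates an effect of order one.

## 5. Conclusion

We identified the limit of HAMCMC and showed that leaving the current sample out of the L-BFGS formula does not make the method consistent. The stored directions carry that sample's curvature back into its preconditioner. Drawing the directions separately restores consistency.

Our large-error results require $D=M$. For other values of $D\ge2$ we have shown that the bias is nonzero, but we have not determined its largest possible size. Convergence rates for the corrected methods also remain to be studied.

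---

# Supplement

## A. Proof of Theorem 1

We use two standard facts about a uniformly elliptic diffusion with locally Lipschitz coefficients of linear growth.

- A probability measure $\mu$ satisfying $\mu(\mathcal LF)=0$ for all $F\in C_c^\infty$ is invariant (Echeverría's theorem; Ethier & Kurtz, 1986, Theorem 4.9.17).
- There is at most one invariant law (Khasminskii, 2012, Chapter 4).

We also use the following remark. If martingale differences have variances $O(\epsilon_t)$, their sum is almost surely $o(\sum_{t\le T}\epsilon_t)$. This follows from $\sum_t\epsilon_t/(\epsilon_1+\dots+\epsilon_t)^2<\infty$ and Kronecker's lemma.

**Step 1: moments.** Put $\mathcal V=U-\min U+1$. By A1, $\mathcal V$ is comparable to $1+|\theta|^2$, $|\nabla U|^2\ge c\mathcal V-C$, and $\|\nabla^2\mathcal V^p\|\le C\mathcal V^{p-1}$ for integers $p\ge1$. Let $\mathcal F_t$ denote the past up to time $t$. Taylor's formula and Eq. 3 give, for all large $t$,

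$$\mathbb E[\mathcal V^p(\theta_t)\mid\mathcal F_{t-1}]\le(1-c\epsilon_t)\mathcal V^p(\theta_{t-M})+C\epsilon_t .$$

Hence $\sup_t\mathbb E\mathcal V^p(\theta_t)<\infty$ for every $p$, and the martingale differences of $\mathcal V^p(\theta_t)$ have variances $O(\epsilon_t)$. Summing the inequality and using the remark gives

$$\limsup_T\ \sum_{t\le T}\epsilon_t\mathcal V^p(\theta_t)\Big/\sum_{t\le T}\epsilon_t\le C_p\quad\text{almost surely.}\tag{10}$$

The constants $C_p$ depend only on $p,M,D,\gamma,\lambda$ and the bounds in A1.

**Step 2: one sweep.** We have $y_t=\bar A_ts_t$, where $\bar A_t=\int_0^1A_{\Omega_t}(\theta_{t-M}+rs_t)\,dr$. Let $X_k$ collect the $M$ samples of sweep $k$, and let $Z_k$ collect its pairs $(s_t/|s_t|,\bar A_t)$. Then $Z_k$ lies in a compact set $\mathcal Z$. Let $\bar\epsilon_k$ be the first step size of the next sweep.

Let $P_x$ be the kernel on $\mathcal Z$ of one sweep of the direction chain. By Doeblin's theorem, it has a unique invariant law $\nu_x$. Let $G_i(x,z)$ be the mean of the $i$-th preconditioner in a sweep started from $z$. This function is continuous, and $\nu_x(G_i(x,\cdot))=\bar H_i(x)$.

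Suppose $X_k$ lies in a fixed compact set. During the next sweep, $s_t/\sqrt{2\epsilon_t}=H_t^{1/2}z_t+O(\sqrt{\epsilon_t})$. The new memory is a continuous function of $X_k$, $Z_k$ and the step sizes, including at step size zero, whenever all $z_t\neq0$. Dominated convergence and Taylor's formula therefore give, for $g\in C_c(\mathbb R^{MD}\times\mathcal Z)$ and $F\in C_c^\infty(\mathbb R^{MD})$,

$$\begin{aligned}
\mathbb E[g(X_{k+1},Z_{k+1})\mid X_k,Z_k]&=P_{X_k}g(X_k,\cdot)(Z_k)+r_k,\\
\mathbb E[F(X_{k+1})-F(X_k)\mid X_k,Z_k]&=\bar\epsilon_k\Big(\sum_iG_i(X_k,Z_k):\mathcal D_iF(X_k)+r_k'\Big).
\end{aligned}$$

Mixed second moments of two different chains are $O(\bar\epsilon_k^{3/2})$, because the later increment has conditional mean $O(\bar\epsilon_k)$. The remainders $r_k,r_k'$ tend to zero uniformly for $X_k$ in compact sets, and they are always bounded by $C(1+|X_k|^2)$. By Eq. 10, their $\bar\epsilon_k$-weighted averages tend to zero.

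**Step 3: limit points.** By Eq. 10, the $\bar\epsilon_k$-weighted empirical laws of $(X_k,Z_k)$ are almost surely tight. Let $\Lambda$ be a limit point, with first marginal $\mu$. We apply the martingale remark to countable dense families of test functions.

Multiply the first identity of Step 2 by $\bar\epsilon_k$ and sum. Since $\bar\epsilon_k$ is monotone, $\sum_k\bar\epsilon_k[g(X_{k+1},Z_{k+1})-g(X_k,Z_k)]$ stays bounded. Thus $\Lambda(Pg-g)=0$, which forces $\Lambda(dx,dz)=\mu(dx)\nu_x(dz)$.

Summing the second identity gives

$$\mu(\mathcal LF)=0.\tag{11}$$

So $\mu$ is the unique invariant law of Eq. 6, and the whole sequence converges. Eq. 10 bounds its moments and extends the convergence to functions of polynomial growth. By truncation, Eq. 11 extends to smooth $F$ whose derivatives grow polynomially.

Eq. 6 is invariant under cyclic relabelling, so the marginals of $\mu$ coincide. By A2, the step sizes within a sweep are asymptotically equal, and hence $\hat f_T\to\tilde\pi(f)$. Finally, $\sup_T\mathbb E\hat f_T^4<\infty$ by Jensen's inequality, which gives convergence in $L^2$. ∎

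## B. Proof of Theorem 2

### B.1. The first-order formula

Consider the direction chain with $\gamma=g$ and all Hessians equal to $I$. By orthogonal equivariance, $\bar H_1=c_0(g)I$. For the same reason, the derivative of $\bar H_1$ with respect to the Hessian of chain 1 has the form

$$\mathcal T_1(J)=c_1(g)J+c_2(g)\operatorname{tr}(J)I .$$

Let $\mathcal T_j$ be its derivative with respect to the Hessian of chain $j$. We define $\kappa=(c_1+c_2)/c_0$, which is analytic by Proposition 1.

Put $\alpha=a+\lambda$ and $g=\gamma\alpha$. By Eq. 5, uniformly in $x$,

$$\alpha\bar H_1(x)=c_0I+\frac\delta\alpha\sum_j\mathcal T_j\big(\nabla^2U_1(x_j)\big)+O(\delta^2).$$

The moments of $\mu_\delta$ are uniformly bounded, and every limit point as $\delta\to0$ satisfies Eq. 11 for $\delta=0$. Hence $\mu_\delta\to\pi_0^{\otimes M}$, together with all moments.

By the Hermite expansion, there is a polynomial $\phi$ with $\operatorname{tr}\mathcal D_0\phi=f-\pi_0(f)$. Then $\operatorname{tr}\mathcal D_\delta\phi=f-\pi_0(f)-\delta\nabla U_1\cdot\nabla\phi$. Comparing the identities $\mu_\delta(\bar H_1:\mathcal D_\delta\phi(x_1))=0$ and $\pi_\delta(\operatorname{tr}\mathcal D_\delta\phi)=0$, we obtain

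$$c_0\big[\tilde\pi_\delta(f)-\pi_\delta(f)\big]=-\frac\delta\alpha\sum_j\pi_0^{\otimes M}\Big(\mathcal T_j(\nabla^2U_1(x_j)):\mathcal D_0\phi(x_1)\Big)+o(\delta).$$

The terms with $j\ne1$ vanish by Eq. 7. For $j=1$, we have $\operatorname{div}\mathcal T_1(\nabla^2U_1)=(c_1+c_2)\nabla\Delta U_1$. Two applications of Eq. 7 show that this term equals $(c_1+c_2)\operatorname{Cov}_{\pi_0}(f,\Delta U_1)$. This proves Eq. 9.

If $\Delta U_1$ is constant, the entries of $\nabla^2U_1$ are bounded harmonic functions, so $U_1$ is quadratic. Otherwise, some polynomial has nonzero covariance with $\Delta U_1$, because polynomials are dense in $L^2(\pi_0)$. It remains to prove that $\kappa(1)=0$ and $\kappa'(1)>0$, which also makes the zeros of $\kappa$ isolated.

### B.2. The derivative of $\kappa$ at one

Let the Hessian be $I+\eta J$ at times divisible by $M$, and $I$ at other times. For the unit directions $u_j$, put

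$$P_j=I-u_ju_j^\top,\qquad R_n=P_n\cdots P_1,\qquad S_n=R_nR_n^\top,\qquad R_0=I .$$

An update with the pair $(u_j,u_j)$ maps $I+K$ to $I+P_jKP_j$. Therefore $H_M=I+(g-1)S_{M-1}$ exactly. It follows that $c_0(1)=1$, $c_1(1)=c_2(1)=0$, and

$$c_1'(1)J+c_2'(1)\operatorname{tr}(J)I=\partial_\eta\,\mathbb ES_{M-1}\big|_{g=1,\ \eta=0}.\tag{12}$$

At $g=1$, we have $H_0=I$, so $u_0$ is uniform. The BFGS update $H^+$ with a pair $(s,As)$ satisfies $H^+-A^{-1}=V(H-A^{-1})V^\top$. Hence, for $0\le n\le M-2$,

$$H_{n+1}=I-\eta R_n(J-P_0JP_0)R_n^\top+O(\eta^2).$$

Let $K^\circ$ denote the traceless part of $K$. At $H=I+\eta K$, the logarithm of Eq. 4 has derivative $\frac D2u^\top K^\circ u$ at $\eta=0$. For uniform $u$ and $P=I-uu^\top$, define

$$\mathcal PK=\mathbb E[PKP],\qquad\Psi(S,K)=\tfrac D2\,\mathbb E[PSP\;u^\top K^\circ u].$$

Differentiating the joint density of $u_1,\dots,u_{M-1}$ shows that Eq. 12 equals

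$$-\sum_{n=0}^{M-2}\mathcal P^{M-2-n}\,\mathbb E\,\Psi\big(S_n,\;R_n(J-\mathcal PJ)R_n^\top\big),\tag{13}$$

where the directions are now i.i.d. uniform.

Put $d_2=1/(D(D+2))$ and $d_3=d_2/(D+4)$. For symmetric $S$ and $K$, the moments of the uniform law are

$$\begin{aligned}
\mathbb E[(u^\top Su)uu^\top]&=d_2\big(\operatorname{tr}(S)I+2S\big),\\
\mathbb E[(u^\top Su)(u^\top Ku)uu^\top]&=d_3\big[(\operatorname{tr}S\operatorname{tr}K+2\operatorname{tr}SK)I+2\operatorname{tr}(S)K+2\operatorname{tr}(K)S+4(SK+KS)\big].
\end{aligned}$$

Thus $\mathcal P$ multiplies $I$ by $1-1/D$, and it multiplies traceless matrices by $q=(D^2-2)d_2\in(0,1)$. Moreover,

$$(D+2)(D+4)\Psi(S,K)=\operatorname{tr}(SK^\circ)I+\operatorname{tr}(S)K^\circ-(D+2)(SK^\circ+K^\circ S).\tag{14}$$

*The case $J=I$.* The second argument of $\Psi$ in Eq. 13 is $S_n/D$. By Eq. 14, $\operatorname{tr}\Psi(S,S)=-\operatorname{tr}((S^\circ)^2)/(D+2)\le0$. Therefore $c_1'(1)+Dc_2'(1)\ge0$.

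*The case of traceless $J$.* Put $K_n=R_nJR_n^\top$. By equivariance, there are scalars $\alpha_n,\beta_n,\chi_n$ such that

$$\mathbb E[\operatorname{tr}(S_n)K_n]=\alpha_nJ,\qquad\mathbb E[\operatorname{tr}(K_n)S_n]=\beta_nJ,\qquad\tfrac12\mathbb E[S_nK_n+K_nS_n]=\chi_nJ,$$

with $(\alpha_0,\beta_0,\chi_0)=(D,0,1)$. Put $r=(D-2)(D+1)d_2$ and $\tau_n=\alpha_n+\beta_n+4\chi_n$. Expanding $S_{n+1}=P_{n+1}S_nP_{n+1}$ and $K_{n+1}=P_{n+1}K_nP_{n+1}$ with the moment formulas gives

$$\begin{aligned}
\alpha_{n+1}&=r\alpha_n+4d_2\chi_n-2d_3\tau_n,\\
\beta_{n+1}&=r\beta_n+4d_2\chi_n-2d_3\tau_n,\\
\chi_{n+1}&=(r+2d_2)\chi_n+d_2(\alpha_n+\beta_n)-2d_3\tau_n .
\end{aligned}$$

With $r_+=r+4d_2(D+1)/(D+4)$ and $r_-=r-2d_2$, the solution is

$$\tau_n=(D+4)r_+^n,\qquad\alpha_n+\beta_n-2\chi_n=(D-2)r_-^n,\qquad\alpha_n-\beta_n=Dr^n,$$

where $0^0=1$. By Eq. 14,

$$\mathbb E\Psi(S_n,K_n)=\frac{\alpha_n-2(D+2)(\chi_n-\beta_n/D)}{(D+2)(D+4)}\,J=-\frac{\omega_n}{D+2}\,J,$$

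where

$$\omega_n=\frac{2D^2+D-4}{6D}\,r_+^n-\frac{(D+1)(D-2)}{3D}\,r_-^n+\frac12r^n .$$

For $D=2$, the middle term is absent. For $D\ge3$, we have $0<r_-<r_+$, and the first coefficient exceeds the second. In both cases $\omega_n>0$, and so

$$c_1'(1)=\frac{1-q}{D+2}\sum_{n=0}^{M-2}q^{M-2-n}\omega_n>0 .$$

Finally, $\kappa'(1)=(1-1/D)c_1'(1)+(c_1'(1)+Dc_2'(1))/D>0$. ∎

## C. Proof of Theorem 3

### C.1. Reduction to the first coordinates

Let $x_i$ now denote the first coordinate of chain $i$, divided by $\sigma$. Its regularized Hessian is $\alpha A_i$, where

$$\alpha=\sigma^{-2}+\lambda,\qquad A_i=\operatorname{diag}(a_i,1,\dots,1),\qquad a_i=\frac{\Phi''(x_i)+\lambda\sigma^2}{1+\lambda\sigma^2}\in[1,1+\delta_M].$$

Put $\rho=(\gamma\alpha)^{-1/2}$ and $h_i=\rho^2e_1^\top\bar H_i(\rho^{-2};A)e_1$. Reflecting the first axis shows that $e_1$ is an eigenvector of $\bar H_i$. By Eqs. 5 and 11, functions of $(x_1,\dots,x_M)$ satisfy

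$$\sum_i\int h_i\,\ell_iF\,d\mu=0,\qquad\ell_i=\partial_i^2-\Phi'(x_i)\partial_i .\tag{15}$$

**Lemma 1.** Let $D=M$, and let $\delta_M$ be sufficiently small. Uniformly in $a\in[1,1+\delta_M]^M$, for small $\rho$ we have $c\le\sum_ih_i\le C$, and

$$\sum_i(\max_ja_j-a_i)\,h_i\to0\quad\text{as }\rho\to0 .$$

*Proof.* Take $\delta_M\le1/M$ and any sequence $\rho\to0$, allowing $a$ to vary. We work in the stationary regime and relabel time so that $a_0=\max_ja_j$. Implicit constants depend only on $M$. Normalize

$$u_t=\zeta_t/(\zeta_t^\top A_t\zeta_t)^{1/2},\qquad y_t=A_tu_t,\qquad b_t=e_1^\top u_t,\qquad V_t=I-u_ty_t^\top .$$

**Step 1: the directions are nearly conjugate.** With $\Pi_t=V_{t-1}\cdots V_{t-M+1}$, we have

$$0\preceq H_t-\rho^{-2}\Pi_t\Pi_t^\top\preceq CI .$$

The matrix $\Pi_t$ fixes every vector orthogonal to $y_{t-1},\dots,y_{t-M+1}$. Since $M-1<D$, a nonzero such vector exists. Thus $\|H_t\|\ge\rho^{-2}$, and

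$$\mathbb P(\rho|\zeta_t|\le r\mid\mathcal F_{t-1})\le r.\tag{16}$$

For $0<t-j<M$, put $d_{jt}=|y_j^\top u_t|/\rho$ and $\Sigma_{jt}=1+\sum_{j<k<t}d_{jk}$. From $y_j^\top V_k=y_j^\top-(y_j^\top u_k)y_k^\top$ and $y_j^\top V_j=0$, we get $|y_j^\top\Pi_t|\le C\rho\Sigma_{jt}$. Given $\mathcal F_{t-1}$, the variable $y_j^\top\zeta_t$ is therefore a centered Gaussian with standard deviation at most $C\Sigma_{jt}$. Together with Eq. 16, this gives

$$\mathbb P(d_{jt}>r\Sigma_{jt}\mid\mathcal F_{t-1})\le Cr^{-1/2}.$$

Let $d$ be the maximum of the $d_{jt}$ with $0\le j<t\le M$ and $t-j<M$. Outside the events above, $d\le(1+r)^{M-1}$. With $p=1/(2M)$, it follows that

$$\mathbb P(d>r\mid\mathcal F_0)\le Cr^{-p}.\tag{17}$$

In particular, $\rho d\to0$ in probability. On the event $\{\rho d\le\delta_M\}$, the matrices $[u_1\cdots u_M]$ and $[y_1\cdots y_M]$ are within $O(\delta_M)$ of orthogonal matrices.

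**Step 2: the directions change slowly.** Put $v_t=|\det[y_{t-M+1}\cdots y_t]|$. The monotonicity used here is that of iterative projection in source separation (Ono, 2011).

On $\{\rho d\le\delta_M\}$, write $y_0=\sum_{j=1}^M\beta_j'y_j$, where the coefficients are bounded. Pairing with $u_M$ gives $\beta_M'=y_0^\top u_M+O(\rho d)$. Since $v_{M-1}=|\beta_M'|v_M$,

$$v_M-v_{M-1}=(1-|y_0^\top u_M|)\,v_M+O(\rho d).$$

Here $v_M\ge1/2$, and $|y_0^\top u_M|\le1$ by the Cauchy–Schwarz inequality for $A_0=A_M$.

The same argument applies at every starting time. The $v_t$ are bounded, and their expected increments sum to zero over a period. Hence $|u_t^\top A_tu_{t+M}|\to1$, and so

$$b_{t+M}^2-b_t^2\to0\quad\text{in probability.}\tag{18}$$

**Step 3: the stiffest chain gains.** On the same event, write $e_1=\sum_{j=1}^M\beta_ju_j$, where the coefficients are bounded. For $1\le j<k\le M$, we have $y_k^\top u_j=(a_k-a_j)b_jb_k+O(\rho d)$. Pairing the expansion with $y_k$ therefore gives

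$$\beta_k=b_k\Big(a_k-\sum_{j<k}(a_k-a_j)b_j\beta_j\Big)+O(\rho d).$$

The bracket lies in $[1/2,2]$ when $\delta_M$ is small, so $b_k\beta_k\ge b_k^2/2-O(\rho d)$.

Put $G=\sum_{j=1}^{M-1}(a_0-a_j)b_j^2\in[0,1]$. Taking $k=M$ gives $|\beta_M|\le|b_M|(a_0-G/2)+O(\rho d)$. Pairing the expansion with $y_0$ gives $a_0|b_0|\le|\beta_M|+O(\rho d)$. Thus $|b_0|\le(1-G/4)|b_M|+O(\rho d)$, and

$$|b_M|\ge(1+G/4)|b_0|-C\rho d .$$

After enlarging $C$, this holds trivially when $\rho d>\delta_M$ as well.

Let $X_n=|b_{nM}|/\rho$, and let $G_n$ be $G$ shifted by $n$ periods. We have shown that

$$X_{n+1}\ge(1+G_n/4)X_n-\xi_n,\qquad\xi_n\ge0,\qquad\mathbb P(\xi_n>r\mid\mathcal F_{nM})\le Cr^{-p}.\tag{19}$$

We also need that $X_n$ cannot stick near zero. For each $B$ and all sufficiently small $\rho$,

$$\mathbb P(X_{n+1}\ge2B\mid\mathcal F_{nM})\ge c_B>0.\tag{20}$$

Indeed, by Eq. 3 we can write $\zeta_t=cz+\zeta'$, where $z$ is standard Gaussian and $\zeta'$ is a conditionally independent centered Gaussian with covariance at most $C\rho^{-2}I$. With probability bounded below in terms of $B$, the following hold together: $|\zeta'|\le1/\rho$, $c|z|\le7B$, $c|z^{(1)}|\ge6B$, and $z^{(1)}\zeta'^{(1)}\ge0$. For $\rho\le1/(7B)$, they imply $|b_t|\ge2B\rho$.

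**Step 4: $G_n\to0$ in probability.** We use a Lyapunov argument of the kind familiar from stochastic persistence (Benaïm & Schreiber, 2009). Fix $\eta>0$, and let $\psi(X)=\max(X,B)^{-p}$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to zero below $2\eta$ and to one above $3\eta$. Put $\chi_n=\chi(G_{n-1})$, which is $\mathcal F_{nM}$-measurable. By stationarity and Eq. 18,

$$\mathbb E\big[\chi_n(\psi(X_n)-\psi(X_{n+1}))\big]=\mathbb E\big[(\chi_{n+1}-\chi_n)\psi(X_{n+1})\big]\to0.\tag{21}$$

On $\{X_n\le B\}$, Eq. 20 bounds the conditional mean of $\psi(X_n)-\psi(X_{n+1})$ below by $c_B(1-2^{-p})B^{-p}$.

On $\{X_n>B\}$, Eq. 19 gives

$$\psi(X_{n+1})\le(1+\eta/8)^{-p}X_n^{-p}+B^{-p}\mathbf 1\{\xi_n>\eta X_n/8\}+B^{-p}\mathbf 1\{G_n<\eta\}.$$

For $B\ge B_0(\eta)$, the first two terms have total conditional mean at most $X_n^{-p}=\psi(X_n)$. The third contributes $o(1)$ to Eq. 21, by Eq. 18. Therefore $\mathbb E[\chi_n;X_n\le B]\to0$, and

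$$\mathbb P(G_n\ge4\eta,\ X_n\le B)\to0\quad\text{for every }B\ge B_0(\eta).$$

Eq. 19 also implies

$$(B+X_{n+1})\Big(1+\frac{\xi_n}B\Big)\ge(B+X_n)\Big(1+\frac{G_nX_n}{4(B+X_n)}\Big).$$

Taking logarithms and using stationarity, we obtain

$$\log(1+\eta/2)\;\mathbb P(G_n\ge4\eta,\ X_n>B)\le\mathbb E\log(1+\xi_n/B).$$

The right side tends to zero as $B\to\infty$, uniformly in $\rho$. Thus $G_n\to0$ in probability.

**Step 5: conclusion.** We have $h_j=\mathbb E[b_j^2\,\rho^2\zeta_j^\top A_j\zeta_j]\le C(\mathbb Eb_j^2)^{1/2}$. Hence $h_j\le C$ and $(a_0-a_j)h_j\le C(\mathbb EG)^{1/2}\to0$.

With probability tending to one, $\sum_{j=1}^Mb_j^2\ge1/2$. By Eq. 16, with probability at least $1/2$, we have $\rho|\zeta_j|\ge1/(2M)$ for all $1\le j\le M$. So $\sum_jh_j$ is bounded below. ∎

### C.2. All chains but one escape

Taking $F=\sum_ix_i^2$ in Eq. 15 gives $\sum_i\int h_ix_i\Phi'(x_i)\,d\mu=\sum_i\int h_i\,d\mu$. Hence $\sum_i\int h_ix_i^2\,d\mu\le C$.

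Along a subsequence of any sequence $\sigma\to0$, let $\mu\to\mu_*$ and $h_i\mu\to m_i$ weakly on $[-\infty,\infty]^M$. Then $\int x_i^2\,dm_i\le C$. By Lemma 1 and the strict monotonicity of $\Phi''$,

$$\sum_im_i\ge c\mu_*,\qquad m_i\text{ is carried by }\{x_i=\max_jx_j\in\mathbb R\}.$$

For $0<\eta<1$, put $Y=\eta\log\sum_je^{x_j/\eta}$ and $w_i=\partial_iY$. Then $\partial_i^2Y=w_i(1-w_i)/\eta$. Almost everywhere for $m_i$,

$$w_i\ge1/M,\qquad0\le Y-x_i=-\eta\log w_i\le M\eta(1-w_i).\tag{22}$$

For the two test functions below, $|\ell_iF|\le C_\eta(1+|x_i|)$, and $\ell_iF$ extends continuously to all points where $x_i$ is finite and no coordinate is $+\infty$. By uniform integrability, Eq. 15 passes to the limit:

$$\sum_i\int\ell_iF\,dm_i=0.\tag{23}$$

First take $F=\sum_jx_j-Y$, for which $\ell_iF=-(1-w_i)(w_i/\eta+\Phi'(x_i))$. Put $I_\eta=\sum_i\int(1-w_i)\,dm_i$. Eqs. 22 and 23 and the Cauchy–Schwarz inequality give $I_\eta/(M\eta)\le C\sqrt{I_\eta}$. Thus

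$$I_\eta\le C\eta^2.\tag{24}$$

Next, let $\phi$ be smooth and nondecreasing, equal to zero on $(-\infty,-R-1]$ and to one on $[-R,\infty)$. Let $g$ be smooth and bounded, with bounded derivatives, and equal to $e^{-kx}$ on $[-R-1,\infty)$, where $k>|\Phi'(-R-1)|$. On this half-line,

$$\ell g:=g''-\Phi'g'=k(k+\Phi')e^{-kx}>0 .$$

Take $F=Z\,g(Y)$ with $Z=\sum_j\phi(x_j)-\phi(Y)$. By Eq. 22, almost everywhere for $m_i$,

$$\begin{aligned}
\partial_iZ&=O(1-w_i),&\partial_i^2Z&=O((1-w_i)/\eta),\\
\partial_i[g(Y)]&=g'(x_i)+O(1-w_i),&\partial_i^2[g(Y)]&=g''(x_i)+O((1-w_i)/\eta).
\end{aligned}$$

Therefore

$$\ell_iF=Z\,\ell g(x_i)+O\big((1-w_i)(\eta^{-1}+|x_i|)\big).$$

By Eq. 24, the error integrates to $O(\eta)$. Letting $\eta\to0$ in Eq. 23 gives

$$\sum_i\int\sum_{j\ne i}\phi(x_j)\,\ell g(x_i)\,dm_i=0 .$$

If $\phi(x_j)>0$, then $x_i\ge x_j>-R-1$, and so $\ell g(x_i)>0$. Hence, almost everywhere for $m_i$, we have $x_j<-R$ for all $j\ne i$.

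Since $\sum_im_i\ge c\mu_*$, at least $M-1$ coordinates are below $-R$, almost surely under $\mu_*$. The portmanteau theorem and the equality of the marginals give the first claim.

Finally, $\pi_\sigma(\theta^{(1)}<-R\sigma)$ does not depend on $\sigma$ and tends to zero as $R\to\infty$. This gives the total variation bound. ∎

## D. Proof of Theorem 4

Up to an affine function,

$$\tilde U_\Omega(\theta)=N\log(1+e^{\theta^{(1)}})+\tfrac{Nv}2(\theta^{(2)})^2+\tfrac12|\theta|^2 .$$

Thus A1 holds for each $N$, and the Hessian does not depend on $\Omega$.

Center the first coordinate of each chain at the posterior mode and multiply it by $\sqrt{Nv}$. Call the result $x_i$. Eq. 15 holds with the corresponding potential $\Phi_N$, with $\alpha=Nv+1+\lambda$ and $\rho=(\gamma\alpha)^{-1/2}$. Locally uniformly,

$$\Phi_N'(x)\to x,\qquad a_i\to1,\qquad\frac{a_1-a_2}\rho\to w:=\sqrt\gamma\,(1-2p)(x_1-x_2).$$

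By convexity of $\Phi_N$, the posterior of the rescaled coordinate converges to $\mathcal N(0,1)$.

**The limit of $h_i$.** Let $n_t$ be the unit vector along $A_t^{1/2}\zeta_t$, and let $n_t^\perp$ be its rotation by $\pi/2$. By Eq. 1,

$$A_t^{1/2}H_{t+1}A_t^{1/2}=n_tn_t^\top+\rho^{-2}\big(n_t^{\perp\top}A_tn_t^\perp\big)\,n_t^\perp n_t^{\perp\top}.\tag{25}$$

Let $\phi_t$ be the angle of $n_t$ modulo $\pi$, measured from $e_1$ for chain 1 and from $e_2$ for chain 2. By Eq. 25, one step consists of two operations.

1. It adds $\arctan(\rho'\xi)$ to $\phi_t$, where $\xi$ is standard Cauchy and $\rho'=\rho(1+o(1))$ is determined by the past.
2. It multiplies the tangent of the angle by $\sqrt{a_2/a_1}=1-\rho w/2+o(\rho)$.

For integers $k\ge1$, Poisson's formula gives $\mathbb Ee^{2ik\arctan(\rho'\xi)}=((1-\rho')/(1+\rho'))^k$. The second operation changes the angle $\phi$ by $-\frac{\rho w}4\sin2\phi+o(\rho)$. Hence

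$$\mathbb E[\cos2k\phi_{t+1}\mid\phi_t]=\cos2k\phi_t+\rho k\Big[\frac w4\big(\cos2(k-1)\phi_t-\cos2(k+1)\phi_t\big)-2\cos2k\phi_t\Big]+o(\rho).$$

Since $\phi_{t+1}-\phi_t\to0$ in probability, the stationary laws at odd and even times have the same limit points. Summing over a period shows that the moments $m_k=\mathbb E\cos2k\phi$ of any limit point satisfy

$$w(m_{k-1}-m_{k+1})=8m_k,\qquad m_0=1 .$$

The only bounded solution is $m_k=\varrho^k$, where $\varrho=w/(4+\sqrt{16+w^2})$. By Eq. 25, $\rho^2H_{t+1}=n_t^\perp n_t^{\perp\top}+o(1)$. Therefore, locally uniformly in $x$,

$$h_1\to\frac{1+\varrho}2,\qquad h_2\to\frac{1-\varrho}2 .$$

**The contradiction.** Suppose $\|\tilde\pi_N-\pi_N\|_{\rm TV}\to0$ along a subsequence. Then the laws of $(x_1,x_2)$ are tight, and any limit has standard Gaussian marginals. By Eq. 15, this limit satisfies

$$\mathbb E\big[(1+\varrho)(\partial_1^2-x_1\partial_1)F+(1-\varrho)(\partial_2^2-x_2\partial_2)F\big]=0$$

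for $F\in C_c^\infty$. By truncation, it also satisfies this for polynomials.

Taking $F=x_1+x_2$ gives $\mathbb E[\varrho\,(x_1-x_2)]=0$. Off the diagonal, the integrand has the strict sign of $1-2p$. So $x_1=x_2$ almost surely.

Taking $F=x_1x_2$ gives $\mathbb E[x_1x_2]=0$. This contradicts $\mathbb Ex_1^2=1$. ∎
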